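\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}{\operatorname{co}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MP}{\partial^{\diamond}}

\title{\bf A nonsmooth maximum principle with a free choice of the adjoint inclusion for state constrained problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a maximum principle for problems with pure state constraints in which the adjoint inclusion is not tied to a subdifferential. One may use any convex valued, upper semicontinuous multifunction of the costate, with linear growth, that bounds the maximized Hamiltonian from below to first order along the optimal trajectory. For Lipschitz dynamics and regular endpoint data this sharpens the principle of Biswas and de Pinho in two ways: Clarke's joint subdifferential is replaced by that of Michel and Penot, and the same multiplier satisfies the classical adjoint inclusion. For an arbitrary closed endpoint set we keep the limiting transversality condition and obtain the Michel--Penot inclusion unless an abnormal multiplier exists. An example shows that this exception is necessary. In normal form, our family of conditions is sufficient for star-shaped problems, a nonconvex class containing the linear-convex one.
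\end{abstract}

\section{INTRODUCTION}

When the data of an optimal control problem are not differentiable, something must replace the derivative in the adjoint equation of Pontryagin's maximum principle. Clarke's nonsmooth maximum principle \cite{Cla83,Vin00} uses the subdifferential with respect to the state. Its normal form is not sufficient for linear-convex problems. De Pinho and Vinter \cite{dPV95} recovered sufficiency with the joint subdifferential in state and control, and their inclusion was carried over to state constraints in \cite{DFF02,DFF05}.

The Weierstrass condition was added to the joint inclusion by Clarke and de Pinho \cite{CdP10} and, under state constraints, by Biswas and de Pinho \cite{BdP}. The main theorem of \cite{BdP} is our starting point. Later work \cite{BdP15,BdPV,LiYe} allows mixed constraints and weakens the hypotheses. In all of it the adjoint inclusion is built from limits of derivatives or normals at neighbouring points.

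Other results leave some choice in the adjoint inclusion. Ka\'skosz and \L ojasiewicz \cite{KL} linearize a selection of the convexified velocity set, and Frankowska \cite{Fra} uses a closed convex process. The closest to our work is Sussmann's principle for state constrained problems \cite{Sus08}. It uses approximating cones for the target and, under very weak continuity hypotheses, convex sets of linear maps (``variational generators'') for the dynamics. These include Michel--Penot subdifferentials of scalar data. For mathematical programs, a Michel--Penot multiplier rule is due to Ioffe \cite{Iof93}.

We show that the dynamics need not be approximated at all. A one-sided estimate of the maximized Hamiltonian is enough, and the estimate may depend on the costate in a nonlinear way (Theorem \ref{main}). One choice of the estimate gives the sharpened joint principle (Theorem \ref{lip}). Other choices exclude processes that no convex set of linear maps excludes. Theorem \ref{closed} treats arbitrary closed endpoint sets and contains the main theorem of \cite{BdP}. We consider strong local minima only, and no mixed constraints.

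Theorem \ref{main} is proved by a fixed point argument in the primal and dual variables together. Arguments of this kind appear in the mean value inequality of Clarke and Ledyaev \cite{CL} and in the work of Lewis and Lucchetti \cite{LL}. The squeeze theorem of \cite{LL} is a static precursor of our use of one multiplier for two inclusions.

\section{PRELIMINARIES}

\subsection{Notation}

We write $\B$ for the closed Euclidean unit ball, $d_A$ and $\sigma_A$ for the distance and support functions of a set $A$, and $T^\circ$ for the polar of a cone $T$. An arc is an absolutely continuous function, and $\|\mu\|$ is the mass of a nonnegative measure $\mu$. Limiting and Clarke subdifferentials and normal cones are denoted by $\partial^L,N^L$ and $\partial^C,N^C$. For their calculus, and for the measurable selection and projection theorems, see \cite{Cla83,RW,Vin00}.

Let $g$ be Lipschitz near $y$. Its \emph{Michel--Penot subdifferential} \cite{MP} is the compact convex set $\MP g(y)$ with support function
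\[
g^\diamond(y;w)=\sup_v\ \limsup_{\delta\downarrow0}\frac{g(y+\delta v+\delta w)-g(y+\delta v)}{\delta}.
\]
It is contained in $\partial^Cg(y)$. Unlike $\partial^Cg(y)$, it equals $\{\nabla g(y)\}$ whenever $g$ is differentiable at $y$. The definition, applied to $-w$, gives for all $v,w$
\begin{equation}\label{mp}
\liminf_{\delta\downarrow0}\frac{g(y+\delta v+\delta w)-g(y+\delta v)}{\delta}\ge\min_{\zeta\in\MP g(y)}\ip\zeta w .
\end{equation}
If $\psi$ is a Lipschitz vector function, then $\pi\mapsto\MP\ip\pi\psi(y)$ is Lipschitz for the Hausdorff distance.

\subsection{The Problem}

We study
\[
(P)\quad\left\{\begin{array}{l}
\text{Minimize } J(x,u)=l(x(a),x(b))+\displaystyle\int_a^bL(t,x(t),u(t))\,dt\\[2mm]
\text{subject to } \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e.},\\[1mm]
h(t,x(t))\le0\ \text{ for all }t\in[a,b],\qquad (x(a),x(b))\in C,
\end{array}\right.
\]
where $x(t)\in\R^n$ and $u(t)\in\R^m$. Throughout, $\phi=(f,L)$ and the graph of $U$ are $\mathcal L\times\mathcal B$-measurable, $C$ is closed and $l$ is locally Lipschitz.

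A \emph{control} is a measurable selection of $U$. A \emph{process} is a control together with a corresponding solution of the differential equation. It is \emph{admissible} if it satisfies the remaining constraints and has finite cost. We fix an admissible process $(x^*,u^*)$ and $\eps>0$, and put
\[
e^*=(x^*(a),x^*(b)),\qquad X(t)=x^*(t)+\eps\B,\qquad \phi^*(t)=(f^*(t),L^*(t))=\phi(t,x^*(t),u^*(t)).
\]
The process is a \emph{strong local minimum} if, after decreasing $\eps$ if necessary, it minimizes $J$ over the admissible processes with $\|x-x^*\|_\infty\le\eps$.

For $\pi=(p,\lambda)$ in $\Pi=\R^n\times[0,\infty)$ let
\[
H(t,x,u,\pi)=\ip p{f(t,x,u)}-\lambda L(t,x,u).
\]

\subsection{Assumptions}

\begin{itemize}
\item[\bf A0] There is an integrable $k$ such that, for a.e.\ $t$, the maps $\phi(t,\cdot,u)$, $u\in U(t)$, are equicontinuous and bounded by $k(t)$ on $X(t)$, and
\[
|\phi(t,x,u^*(t))-\phi^*(t)|\le k(t)|x-x^*(t)|\quad\text{for }x\in X(t).
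\]
\item[\bf A1] There is a constant $k_\phi$ such that, for a.e.\ $t$, $\phi(t,\cdot,\cdot)$ is Lipschitz of rank $k_\phi$ on $X(t)\times(U(t)+\eps\B)$.
\item[\bf A2] The sets $U(t)$ are closed and uniformly bounded.
\item[\bf A3] The function $h$ is upper semicontinuous, and each $h(t,\cdot)$ is Lipschitz of rank $k_h$ on $X(t)$.
\end{itemize}

Assumptions A1--A3 are those of \cite{BdP}, with two differences. We do not ask $h$ to be continuous in $t$. We also state A1 on a neighbourhood of $U(t)$, as is needed for the joint subdifferential to be defined. Note that A1 and A2 imply A0.

\subsection{Auxiliary Results}

Let
\[
\partial_x^>h(t,x)=\co\{\lim\nabla_xh(t_j,x_j):\ (t_j,x_j)\to(t,x),\ h(t_j,x_j)>0\}.
\]
Consider an arc $p$, a nonnegative Borel measure $\mu$ on $[a,b]$, a bounded Borel function $\gamma$ and a scalar $\lambda_0\ge0$. Put
\[
q(t)=p(t)+\int_{[a,t)}\gamma\,d\mu\quad(t<b),\qquad q(b)=p(b)+\int_{[a,b]}\gamma\,d\mu,\qquad \pi(t)=(q(t),\lambda_0).
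\]
We call $(p,\mu,\gamma,\lambda_0)$ a \emph{multiplier} if
\begin{align}
&\|\mu\|+\|p\|_\infty+\lambda_0>0,\tag{NT}\\
&H(t,x^*(t),u,\pi(t))\le H(t,x^*(t),u^*(t),\pi(t))\quad\text{for all }u\in U(t),\text{ a.e.},\tag{W}\\
&\gamma(t)\in\partial_x^>h(t,x^*(t))\quad\mu\text{-a.e.},\qquad \operatorname{supp}\mu\subset\{t:h(t,x^*(t))=0\}.\tag{SC}
\end{align}
The classical adjoint inclusion, the joint (Euler) inclusion and the transversality condition are
\begin{align}
-\dot p(t)&\in\partial^C_xH(t,x^*(t),u^*(t),\pi(t))\quad\text{a.e.},\tag{AI}\\
(-\dot p(t),0)&\in\partial^C_{x,u}H(t,x^*(t),u^*(t),\pi(t))-\{0\}\times N^C_{U(t)}(u^*(t))\quad\text{a.e.},\tag{EI}\\
(p(a),-q(b))&\in N^L_C(e^*)+\lambda_0\partial^Ll(e^*).\tag{T}
\end{align}
We write (AI$^\diamond$) and (EI$^\diamond$) for the stronger inclusions in which $\partial^C$ is replaced by $\MP$.

The main theorem of \cite{BdP} states that a strong local minimum has a multiplier satisfying (EI) and (T). We do not use it. The only maximum principle we quote is the following case of \cite[Theorem 9.3.1]{Vin00}, which is needed for Theorem \ref{closed} alone.

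\begin{theorem}\label{classical}
Under A1--A3, a strong local minimum has a multiplier satisfying (AI) and (T).
\end{theorem}

For $0<\rho<\eps$, take the closure of
\[
\{(t,\nabla_xh(t,x)):\ |x-x^*(t)|\le\rho,\ h(t,x)>0,\ \nabla_xh(t,x)\text{ exists}\}
\]
and replace each $t$-section by its convex hull. Call the resulting set $G_\rho$ and its sections $G_\rho(t)$. Under A3, $G_\rho$ is a compact, possibly empty, subset of $[a,b]\times k_h\B$. As $\rho\downarrow0$ it decreases to the graph of $t\mapsto\partial^>_xh(t,x^*(t))$.

\begin{lemma}\label{feas}
Assume A3. If $|z|\le\rho$ and $\ip\gamma z\le0$ for all $\gamma\in G_\rho(t)$, then $h(t,x^*(t)+z)\le0$.
\end{lemma}

\begin{proof}
Otherwise let $s\in[0,1)$ be the largest number with $h(t,x^*(t)+sz)\le0$. Lebourg's mean value theorem gives $s'\in(s,1)$ and $\gamma\in\partial^C_xh(t,x^*(t)+s'z)$ with $\ip\gamma z>0$. Since $h(t,\cdot)>0$ near $x^*(t)+s'z$, we have $\gamma\in G_\rho(t)$, a contradiction.
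\end{proof}

\begin{lemma}\label{limit}
Assume A3. Let $\rho_i\to0$, let $\nu_i$ be nonnegative measures on $G_{\rho_i}$ and let $p_i$ be arcs. Put
\[
q_i(t)=p_i(t)+\int_{\{t'<t\}}\gamma\,d\nu_i(t',\gamma),
\]
where for $t=b$ the integral is over all of $G_{\rho_i}$. Suppose that $\|\nu_i\|$ and $p_i(a)$ are bounded and that the $|\dot p_i|$ have a common integrable bound. Then there are $p,\mu,\gamma$ satisfying (SC) such that, along a subsequence, $p_i\to p$ uniformly, $\|\nu_i\|\to\|\mu\|$, $q_i(t)\to q(t)$ for $t=b$ and for a.e.\ $t$, and
\[
\dot p(t)\in\co\{\text{cluster points of }(\dot p_i(t))_i\}\quad\text{a.e.}
\]
\end{lemma}

\begin{proof}
The assertions on $p$ follow from the theorems of Arzel\`a--Ascoli, Dunford--Pettis and Mazur. We may assume that $\nu_i\to\nu$ weakly$^*$, and then $\nu$ is carried by $\bigcap_\rho G_\rho$. Let $\mu$ be the time marginal of $\nu$, and let $\gamma(t)$ be the barycentre of its conditional measure at $t$. By convexity, $\gamma(t)\in\partial^>_xh(t,x^*(t))$ $\mu$-a.e. The times at which this set is nonempty form a compact set, and $h(t,x^*(t))=0$ there by upper semicontinuity. Finally, $q_i(t)\to q(t)$ if $t=b$ or $\mu\{t\}=0$.
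\end{proof}

\begin{lemma}\label{smooth}
Let $\psi$ be a vector function, Lipschitz near $y\in\R^d$. Let $\psi_\delta$ be its convolution with $\delta^{-d}\vartheta(\cdot/\delta)$, where $\vartheta$ is a smooth probability density supported in $\B$. Then for every $R>0$
\[
\sup_{|v|\le R,\ |\pi|\le1}\operatorname{dist}\big(\nabla\ip\pi{\psi_\delta}(y+\delta v),\ \MP\ip\pi\psi(y)\big)\to0\quad\text{as }\delta\downarrow0 .
\]
\end{lemma}

\begin{proof}
Let $\delta_j\downarrow0$, $v_j\to v$ and $\pi_j\to\pi$. A subsequence of the functions $g_j=\ip{\pi_j}{\psi(y+\delta_j\,\cdot)-\psi(y)}/\delta_j$ converges locally uniformly to a Lipschitz function $g$. For all $v',w$ we have $g(v'+w)-g(v')\le\ip\pi\psi^\diamond(y;w)$. Hence $\nabla g\in\MP\ip\pi\psi(y)$ a.e. The gradients in the statement equal $\nabla(g_j*\vartheta)(v_j)$, and they tend to $\nabla(g*\vartheta)(v)\in\MP\ip\pi\psi(y)$. This set depends continuously on $\pi$, and the lemma follows.
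\end{proof}

\section{MAIN RESULTS}

\subsection{Maximum Principle with an Adjoint Field}

For $|z|\le\eps$ and $\pi\in\Pi$, the excess of the maximized Hamiltonian is
\[
\Delta(t,z,\pi)=\sup_{u\in U(t)}H(t,x^*(t)+z,u,\pi)-H(t,x^*(t),u^*(t),\pi).
\]
Clearly $\Delta(t,0,\pi)\ge0$. Condition (W) says that $\pi(t)$ lies in $W(t)=\{\pi\in\Pi:\Delta(t,0,\pi)=0\}$. For $z\in\R^n$ put
\[
D(t,\pi;z)=\liminf_{\delta\downarrow0,\ z'\to z,\ \pi'\to\pi}\frac{\Delta(t,\delta z',\pi')}{\delta}.
\]
An \emph{adjoint field} is a multifunction $\Gamma$ from $[a,b]\times\Pi$ to $\R^n$, with $\mathcal L\times\mathcal B$-measurable graph, such that for some integrable $k$ and a.e.\ $t$:
\begin{itemize}
\item[\bf F1] $\Gamma(t,\cdot)$ has closed graph and convex values, and $\Gamma(t,\pi)\subset k(t)|\pi|\B$;
\item[\bf F2] $\displaystyle\inf_{\xi\in\Gamma(t,\pi)}\ip\xi z\le D(t,\pi;z)$ for all $\pi\in W(t)$ and $z\in\R^n$, where $\inf\emptyset=+\infty$.
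\end{itemize}

For the endpoint data we use two classical notions. A closed convex cone $T\subset\R^{2n}$ is a \emph{tent} (Boltyanskii approximating cone) to $C$ at $e^*$ if there is a continuous map $\chi$ from a neighbourhood of $0$ in $T$ into $C$ with $\chi(\tau)=e^*+\tau+o(|\tau|)$. A nonempty compact convex set $S$ is an \emph{upper approximation} of $l$ at $e^*$ if $l(e^*+e)\le l(e^*)+\sigma_S(e)+o(|e|)$. The set $\MP l(e^*)$ is always one.

\begin{theorem}\label{main}
Let $(x^*,u^*)$ be a strong local minimum for $(P)$, and assume A0 and A3. Let $T$ be a tent to $C$ and $S$ an upper approximation of $l$ at $e^*$. Then for every adjoint field $\Gamma$ there is a multiplier such that
\begin{align}
-\dot p(t)&\in\Gamma(t,\pi(t))\quad\text{a.e.},\label{adj}\\
(p(a),-q(b))&\in T^\circ+\lambda_0S.\label{trans}
\end{align}
\end{theorem}

Linearizations give particular fields. Let $\mathcal A(t)$ be a measurable, integrably bounded family of compact convex sets of $(n+1)\times n$ matrices. Suppose that some selection $g(t,x)\in\co\phi(t,x,U(t))$ satisfies $g(t,x^*(t)+z)\in\phi^*(t)+\mathcal A(t)z+o(|z|)\B$. Then
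\begin{equation}\label{matrix}
\Gamma(t,p,\lambda)=\{A^\top(p,-\lambda):A\in\mathcal A(t)\}
\end{equation}
is an adjoint field. Example 2 below shows that Theorem \ref{main} says more than all these fields together.

\subsection{Maximum Principle in the Lipschitz Case}

\begin{theorem}\label{lip}
Let $(x^*,u^*)$ be a strong local minimum for $(P)$, assume A1--A3, and let $T$ and $S$ be as in Theorem \ref{main}. Then a single multiplier satisfies (EI$^\diamond$), (AI$^\diamond$) and \eqref{trans}.
\end{theorem}

Suppose that $C$ is convex, or is defined by $C^1$ equalities and inequalities satisfying the Mangasarian--Fromovitz condition. Then its tangent cone is a tent with polar $N_C^L(e^*)$. If also $l$ is Clarke regular, for instance convex or $C^1$, then $\MP l(e^*)=\partial^Ll(e^*)$ and \eqref{trans} becomes (T). For such endpoint data, Theorem \ref{lip} strengthens both the main theorem of \cite{BdP} and Theorem \ref{classical}.

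The next theorem places no restriction on the endpoint data. Each of its alternatives implies the main theorem of \cite{BdP}.

\begin{theorem}\label{closed}
Let $(x^*,u^*)$ be a strong local minimum for $(P)$, and assume A1--A3. Then at least one of the following holds:
\begin{itemize}
\item[(a)] some multiplier satisfies (EI$^\diamond$) and (T);
\item[(b)] some multiplier with $\lambda_0=0$ satisfies (EI) and (T).
\end{itemize}
\end{theorem}

\subsection{Examples and Star-Shaped Problems}

In the examples $h\equiv-1$, so that $\mu=0$, and the reference process is zero.

\medskip\noindent{\bf Example 1.} On $[0,2]$ let $\dot x=0$, $U=[-1,1]$ and $l=0$, with free endpoints, and let
\[
L=\tfrac14x+|x-u|\quad(t\le1),\qquad L=\tfrac14x+\min\{|x|,|u|\}\quad(t>1).
\]
Condition (W) is automatic, and transversality reads $p(0)=p(2)=0$. Either adjoint inclusion forces $\lambda_0>0$, so take $\lambda_0=1$. Inclusion (AI) requires $\dot p\in\frac14+[-1,1]$ on $[0,1]$ and $\dot p=\frac14$ on $[1,2]$. Inclusion (EI) requires the same with the intervals exchanged. Each can be satisfied, so neither Theorem \ref{classical} nor \cite{BdP} excludes the zero process. Together they give $\dot p\equiv\frac14$, so Theorem \ref{lip} excludes it. $\blacksquare$

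\medskip\noindent{\bf Example 2.} Minimize $-\int_0^2|x_1|\,dt$ subject to
\[
\dot x_1=u\in[-1,1],\qquad \dot x_2=|x_1|-2x_1,\qquad x_1(0)=x_2(0)=x_2(2)=0 .
\]
The multiplier $p=0$, $\lambda_0=1$ satisfies (AI), (EI) and (T). It also satisfies \eqref{adj} for every field \eqref{matrix}. Indeed, the last rows $\alpha$ of the matrices in $\mathcal A(t)$ form a compact convex set with $\min_\alpha\ip\alpha z\le-|z_1|\le0$ for all $z$, and such a set contains $0$.

Here $H=p_1u+c|x_1|-2p_2x_1$ with $c=p_2+\lambda$. Let $s(t)=1$ on $[0,1]$ and $s(t)=-1$ on $(1,2]$. Then
\[
\Gamma(t,\pi)=\begin{cases}\{(s(t)c-2p_2,\,0)\}&\text{if }c\ge0,\\ [c-2p_2,\,-c-2p_2]\times\{0\}&\text{if }c<0\end{cases}
\]
is an adjoint field. Suppose a multiplier satisfies \eqref{adj}. Then $p_2$ is constant and (W) gives $p_1\equiv0$, so $0\in\Gamma(t,\pi)$ a.e. If $c\ge0$, we get $c=2p_2=-c$, hence $p=0$ and $\lambda_0=0$, against (NT). If $c<0$, we get $2|p_2|\le|c|$, although $p_2\le c<0$. Thus Theorem \ref{main} excludes the zero process. $\blacksquare$

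\medskip
The third example shows that (b) cannot be deleted from Theorem \ref{closed}, and that \eqref{trans} cannot be replaced by (T) in Theorems \ref{main} and \ref{lip}. The conflict between pointwise derivatives and limiting normals was discovered by Bressan \cite{Bre} and Sussmann \cite{Sus06}. Our example satisfies A1--A3. It uses a Lipschitz variant of the familiar arc-valued map of the disc without fixed points.

\medskip\noindent{\bf Example 3.} Identify $\R^2$ with $\mathbb C$. For $r>0$ and $v\in\mathbb C$ put
\[
\kappa=\min\{\tfrac12,(|v|/r-\tfrac12)^+\},\qquad \Phi(r,v)=\{re^{\mathrm i(\arg v+\theta)}:\cos\theta\le\cos\kappa\},
\]
and let $\Phi(0,v)=\{0\}$. For $|v|\le r/2$ this set is the whole circle of radius $r$. For $|v|\ge r/2$ the gradients of $\arg v$ and $\kappa$ are bounded by $2/r$. Hence $\Phi$ is Lipschitz for the Hausdorff distance.

Let $P(s,y)$ be the projection of $y\in\mathbb C$ onto the disc $s^2\B$. With $U=\{0\}$, minimize $s(1)$ subject to
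\[
\dot s=0,\quad\dot y=0,\quad\dot v=P(s,y),\qquad v(0)=0,\quad y(1)\in\Phi(s(1)^2,v(1)).
\]
An admissible process has $|y|=s^2$ and $v(1)=y$. If $s\ne0$, then $\kappa=\frac12$ and $y\notin\Phi(s^2,y)$. So the zero process is the only admissible one, and it is optimal.

Since $|P|\le s^2$, the derivative of $P$ at the origin is zero. Thus (EI$^\diamond$) makes $p=(p_s,p_y,p_v)$ constant. At $t=0$, (T) gives $p_s=p_y=0$. At $t=1$ it says that $(-\lambda_0,0,-p_v)$ is a limiting normal to $\{(s,y,v):y\in\Phi(s^2,v)\}$. This set is the graph of a locally Lipschitz multifunction of $(s,v)$, so a limiting normal with zero $y$-component vanishes. Hence (NT) fails, and (a) is false. $\blacksquare$

\medskip
We turn to sufficiency. Call $(P)$ \emph{star-shaped at} $(x^*,u^*)$ if $l$, $C$ and each $h(t,\cdot)$ are convex and, for a.e.\ $t$, the set
\[
\{(x,f(t,x,u),r):\ x\in X(t),\ u\in U(t),\ r\ge L(t,x,u)\}
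\]
is star-shaped about $(x^*(t),f^*(t),L^*(t))$. Linear-convex problems have this property at every admissible process. The nonconvex problems of Examples 1 and 2 have it at the zero process.

\begin{proposition}\label{suff}
Assume A1--A3 and let $(P)$ be star-shaped at the admissible process $(x^*,u^*)$. Suppose that for every adjoint field some multiplier with $\lambda_0=1$ satisfies \eqref{adj} and (T). Then $(x^*,u^*)$ is a strong local minimum.
\end{proposition}

For star-shaped problems, then, Theorem \ref{main} characterizes strong local minima up to normality. By Example 2, the principle of \cite{BdP} does not.

\section{PROOFS OF THE MAIN RESULTS}

\subsection{Proof of Theorem \ref{main}}

For each integer $i\ge1$ we obtain an approximate multiplier as a fixed point, and then we let $i\to\infty$. We may use the same function $k\ge1$ in A0 and F1. Put
\[
R(t)=(k_h+4)\exp\int_t^bk,\qquad c=R(a)+5 .
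\]

\noindent{\bf Step 1: enlarging the field.} By A0 and the projection theorem, $\Delta$ is measurable in $t$ and continuous in $(z,\pi)$. So $W$ is a measurable multifunction whose values are closed convex cones, and $D(t,\pi;\cdot)\equiv+\infty$ for $\pi\notin W(t)$. For $\pi\in W(t)$ we have $D(t,\pi;0)\le0$, so $\Gamma(t,\pi)\ne\emptyset$ by F2.

Replace $\Gamma(t,\pi)$ by its value at the projection of $\pi$ onto $W(t)$. In view of (W), this does not change the assertion. Now $\Gamma$ has nonempty values, F1 still holds, and F2 holds for all $\pi\in\Pi$.

Fix $i$ and put
\[
\Gamma_i(t,\pi)=\co\bigcup\{\Gamma(t,\pi'):\pi'\in\Pi,\ |\pi'-\pi|\le1/i\}+(2/i)\B .
\]
The multifunction $\Gamma_i(t,\cdot)$ has closed graph and nonempty compact convex values, and
\begin{equation}\label{growth}
\Gamma_i(t,\pi)\subset k(t)(|\pi|+3)\B .
\end{equation}
We claim that for a.e.\ $t$ there is $\rho>0$ such that
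\begin{equation}\label{key}
\min_{\xi\in\Gamma_i(t,\pi)}\ip\xi z+|z|/i\le\Delta(t,z,\pi)\qquad\text{whenever }|z|\le\rho,\ |\pi|\le R(a).
\end{equation}
The inequality holds for $z=0$. Suppose that it fails at points $(\delta_jz_j,\pi_j)$ with $\delta_j\downarrow0$, $|z_j|=1$, $z_j\to z$ and $\pi_j\to\pi$. For large $j$ we have $\Gamma_i(t,\pi_j)\supset\Gamma(t,\pi)+(2/i)\B$. Hence $D(t,\pi;z)\le\min_{\xi\in\Gamma(t,\pi)}\ip\xi z-1/i$, contrary to F2. This proves the claim.

Both sides of \eqref{key} are $\mathcal L\times\mathcal B$-measurable in $(t,z,\pi)$. For the left side, this is because it is a lower semicontinuous inf-projection of a normal integrand \cite[Proposition 14.47]{RW}. So the set of $t$ at which \eqref{key} fails for a given $\rho$ is measurable, and it decreases to a null set as $\rho\downarrow0$.

Choose $\rho=\rho_i<\min\{\eps,1/i\}$ for which this set, $B_i$, has measure at most $2^{-i}$. For $t\in B_i$ redefine $\Gamma_i(t,\pi)=k(t)(|\pi|+1)\B$. By A0, $\Delta(t,z,\pi)\ge-k(t)|\pi||z|$. Therefore \eqref{growth} and \eqref{key} now hold for a.e.\ $t$, with this $\rho$.

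\medskip\noindent{\bf Step 2: a compact set of unknowns.} For $\tau=(\tau_a,\tau_b)\in T\cap\B$ put
\[
E(\tau)=(E_a(\tau),E_b(\tau))=\chi(\delta\tau)-e^* .
\]
Here $\delta\in(0,1)$ is chosen so small that, for all such $\tau$,
\begin{equation}\label{ends}
|E(\tau)-\delta\tau|\le\delta/i,\qquad l(e^*+E(\tau))-l(e^*)\le\delta\sigma_S(\tau)+\delta/i,
\end{equation}
and that, for every arc $z$,
\begin{equation}\label{interp}
|\dot z|\le2k\ \text{ a.e. and }\ \|z\|_1\le c\delta\quad\Longrightarrow\quad\|z\|_\infty<\rho .
\end{equation}
The second requirement can be met because these arcs are equicontinuous.

Let $K$ be the set of all $\omega=(y,\xi,\tau,\eta,\lambda,\nu)$ such that:
\begin{itemize}
\item $y$ is an arc with $|y(a)|\le2\delta$ and $|\dot y|\le2k$ a.e.;
\item $\xi\in L^1([a,b];\R^n)$ with $|\xi|\le kR$ a.e., and $\tau\in T\cap\B$;
\item $(\eta,\lambda,\nu)\in M$, where $M$ consists of the triples with $\eta\in\R^n$, $\lambda\ge0$, $\nu$ a nonnegative measure on $G_\rho$, and $|\eta|+\lambda+\|\nu\|\le1$.
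\end{itemize}
We use the uniform topology for $y$, the weak topology for $\xi$ and the weak$^*$ topology for $\nu$. Then $K$ is convex, compact and metrizable.

For $\omega\in K$ define
\begin{gather*}
s_\omega=\frac{\rho}{\max\{\rho,\|y\|_\infty\}},\qquad z_\omega=s_\omega y,\\
q_\omega(t)=\eta+s_\omega\int_t^b\xi-\int_{\{t'\ge t\}}\gamma\,d\nu(t',\gamma)\quad(t<b),\qquad q_\omega(b)=\eta,
\end{gather*}
and $\pi_\omega=(q_\omega,\lambda)$. Then $\|z_\omega\|_\infty\le\rho$ and
\begin{equation}\label{pibound}
|\pi_\omega(t)|\le1+k_h+\int_t^bkR=R(t)-3 .
\end{equation}
If $\omega_j\to\omega$, then $z_{\omega_j}\to z_\omega$ uniformly, and $\pi_{\omega_j}(t)\to\pi_\omega(t)$ for all but countably many $t$.

\medskip\noindent{\bf Step 3: almost maximizing controls.} For a control $u$ let
\[
I(\omega,u)=\int_a^b\big[H(t,x^*+z_\omega,u,\pi_\omega)-H(t,x^*,u^*,\pi_\omega)\big]dt,\qquad \bar I(\omega)=\int_a^b\Delta(t,z_\omega,\pi_\omega)\,dt .
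\]
By dominated convergence, both integrands depend continuously on $\omega$ as elements of $L^1$. By measurable selection, $\sup_uI(\omega,u)=\bar I(\omega)$. Since $K$ is compact, there are controls $u_1,\dots,u_N$ and a continuous partition of unity $\alpha_1,\dots,\alpha_N$ on $K$ such that
\[
I(\omega,u_j)>\bar I(\omega)-\delta/i\quad\text{whenever }\alpha_j(\omega)>0 .
\]

Divide $[a,b]$ into equal intervals. Divide each of them into $N$ consecutive parts, with lengths proportional to $\alpha_1(\omega),\dots,\alpha_N(\omega)$. Let $A_j(\omega)$ be the union of the $j$-th parts, and put $u_\omega=u_j$ on $A_j(\omega)$.

As the mesh tends to zero, $\int_{A_j(\omega)}g-\alpha_j(\omega)\int_a^bg\to0$, uniformly in $\omega$ and in $g$ from any compact subset of $L^1$. This is clear for one continuous $g$, and the general case follows by density and a finite net. The integrands of $I(\omega,u_j)$, $\omega\in K$, form a compact subset of $L^1$. So we can fix the mesh so that
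\begin{equation}\label{chatter}
I(\omega,u_\omega)\ge\bar I(\omega)-2\delta/i\qquad\text{for all }\omega\in K .
\end{equation}
The measure of $\{u_{\omega'}\ne u_\omega\}$ tends to zero as $\omega'\to\omega$. By A0, the map $\omega\mapsto\phi(\cdot,x^*+z_\omega,u_\omega)$ is therefore continuous from $K$ to $L^1$.

\medskip\noindent{\bf Step 4: the fixed point.} For $\omega\in K$ put
\begin{align*}
r_\omega&=l(e^*+E(\tau))-l(e^*)+\int_a^b\big[L(t,x^*+z_\omega,u_\omega)-L^*\big]dt+\delta/i,\\
\Psi_\omega(\tau')&=\lambda\sigma_S(\tau')-\ip{q_\omega(a)}{\tau'_a}+\ip\eta{\tau'_b},\\
\Lambda_\omega(\eta',\lambda',\nu')&=\lambda'r_\omega+\ip{\eta'}{E_b(\tau)-y(b)}+\int\ip\gamma{y(t)}\,d\nu'(t,\gamma),\\
Q_\omega(t)&=\{\zeta\in\Gamma_i(t,\pi_\omega(t)):\ \ip\zeta{z_\omega(t)}+|z_\omega(t)|/i\le\Delta(t,z_\omega(t),\pi_\omega(t))\}.
\end{align*}
Let $F(\omega)$ be the set of all $(y',\xi',\tau',\eta',\lambda',\nu')$ such that:
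\begin{itemize}
\item $y'(t)=E_a(\tau)+\int_a^t[f(\cdot,x^*+z_\omega,u_\omega)-f^*]$;
\item $\xi'$ is a measurable selection of $Q_\omega$;
\item $\tau'$ minimizes $\Psi_\omega$ over $T\cap\B$;
\item $(\eta',\lambda',\nu')$ maximizes $\Lambda_\omega$ over $M$.
\end{itemize}

The set $F(\omega)$ is convex, and it is nonempty by \eqref{key}. It lies in $K$ by A0, \eqref{growth}, \eqref{ends} and \eqref{pibound}.

The graph of $F$ is closed. For $y'$ this follows from Step 3. For $\tau'$ and $(\eta',\lambda',\nu')$ it follows from the joint continuity of $\Psi$ and $\Lambda$. For $\xi'$, let $\omega_j\to\omega$. For a.e.\ $t$, every cluster point of a sequence $\zeta_j\in Q_{\omega_j}(t)$ belongs to the compact convex set $Q_\omega(t)$. By Mazur's theorem, weak limits of selections of $Q_{\omega_j}$ are then selections of $Q_\omega$.

By the Kakutani--Fan--Glicksberg theorem \cite{Gli}, a multifunction with closed graph and nonempty convex values, from a nonempty compact convex subset of a Hausdorff locally convex space to itself, has a fixed point. Let $\omega\in F(\omega)$. From now on we omit the subscript $\omega$, except on $u_\omega$.

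\medskip\noindent{\bf Step 5: estimates at the fixed point.} Since $z=sy$, Fubini's theorem gives
\[
\int_a^b\ip q{\dot y}\,dt=\ip\eta{y(b)}-\ip{q(a)}{y(a)}+\int_a^b\ip\xi z\,dt-\int\ip\gamma{y(t)}\,d\nu .
\]
We also have $y(a)=E_a(\tau)$ and $\dot y=f(t,x^*+z,u_\omega)-f^*$. Hence
\begin{align*}
\Lambda(\eta,\lambda,\nu)={}&\lambda\big[l(e^*+E(\tau))-l(e^*)+\delta/i\big]+\ip\eta{E_b(\tau)}-\ip{q(a)}{E_a(\tau)}\\
&+\int_a^b\ip\xi z\,dt-I(\omega,u_\omega).
\end{align*}
The left side is nonnegative, because $0\in M$. Using \eqref{ends}, \eqref{pibound} and \eqref{chatter}, we obtain
\[
0\le\delta\,\Psi(\tau)+c\delta/i-\int_a^b\big[\Delta(t,z,\pi)-\ip\xi z\big]dt .
\]
Here $\Psi(\tau)=\min_{T\cap\B}\Psi\le0$, and the integrand is at least $|z|/i$. Therefore
\begin{equation}\label{est}
\|z\|_1\le c\delta,\qquad \min_{T\cap\B}\Psi\ge-c/i,\qquad\int_a^b\big[\Delta(t,z,\pi)-\ip\xi z\big]dt\le c/i .
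\end{equation}
By \eqref{interp}, $\|z\|_\infty<\rho$. Thus $s=1$ and $z=y$, and $(x^*+y,u_\omega)$ is a process with $\|y\|_\infty<\eps$.

Suppose that $\max_M\Lambda=0$. Then $r\le0$, $y(b)=E_b(\tau)$, and $\ip\gamma{y(t)}\le0$ for all $(t,\gamma)\in G_\rho$. So the process has endpoints $\chi(\delta\tau)\in C$, and it satisfies the state constraint by Lemma \ref{feas}. Its cost is at most $J(x^*,u^*)-\delta/i$, contrary to optimality. Hence $\max_M\Lambda>0$. Since $\Lambda$ is linear, its maximizer satisfies
\begin{equation}\label{norm}
|\eta|+\lambda+\|\nu\|=1 .
\end{equation}

\noindent{\bf Step 6: passing to the limit.} Restore the index $i$ and put $p_i(t)=q_i(a)-\int_a^t\xi_i$. Then $p_i$, $q_i$ and $\nu_i$ are related as in Lemma \ref{limit}, and $q_i(b)=\eta_i$. Apply that lemma, assuming also that $\lambda_i\to\lambda_0$. We obtain (SC). By \eqref{norm}, $|q(b)|+\lambda_0+\|\mu\|=1$, which gives (NT).

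Since $\|z_i\|_\infty\le1/i$ and $|\xi_i|\le kR$, dominated convergence in the last inequality of \eqref{est} gives $\int_a^b\Delta(t,0,\pi(t))\,dt\le0$. This is (W).

The second inequality of \eqref{est} gives $\ip{(p(a),-q(b))}\tau\le\lambda_0\sigma_S(\tau)$ for all $\tau\in T$. By separation, this is \eqref{trans}.

Finally, a.e.\ $t$ belongs to only finitely many sets $B_i$. For a.e.\ such $t$ we have $\pi_i(t)\to\pi(t)$, so by F1 all cluster points of $\xi_i(t)$ lie in the convex set $\Gamma(t,\pi(t))$. Lemma \ref{limit} gives \eqref{adj}. \qed

\subsection{Proof of Theorem \ref{lip}}

Fix $t$ and suppress it. Let $A(\pi)=\MP_xH(x^*,u^*,\pi)$ and $B(\pi)=\MP_{x,u}H(x^*,u^*,\pi)$. Let $N=N^C_U(u^*)$, so that $N^\circ$ is Clarke's tangent cone. It suffices to show that
\[
\Gamma(\pi)=\{\xi\in A(\pi):\ (\xi,\zeta)\in B(\pi)\text{ for some }\zeta\in N\}
\]
is an adjoint field. The support functions of $A$ and $B$ are measurable in $t$ and Lipschitz in $\pi$. The closed convex cone $N$ is measurable in $t$ \cite[Theorem 14.26]{RW}. Hence $\Gamma$ has measurable graph and satisfies F1.

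To check F2, take $z,y\in\R^n$ and $w\in N^\circ$. There are points $u^*+\delta w+o(\delta)$ in $U$, so A1 gives
\[
D(\pi;z)\ge\liminf_{\delta\downarrow0}\frac{H(x^*+\delta z,u^*+\delta w,\pi)-H(x^*,u^*,\pi)}{\delta}.
\]
Add and subtract $H(x^*+\delta y,u^*,\pi)$ in the numerator. Apply \eqref{mp} once in $x$ alone and once in $(x,u)$. This yields
\[
D(\pi;z)\ge\min_{\alpha\in A(\pi),\ (\xi,\zeta)\in B(\pi)}\big[\ip\xi z+\ip{\alpha-\xi}y+\ip\zeta w\big].
\]
Take the supremum over $(y,w)\in\R^n\times N^\circ$. Since $A(\pi)\times B(\pi)$ is compact and convex, the minimax theorem lets us exchange it with the minimum. The inner supremum is then $\ip\xi z$ if $\alpha=\xi$ and $\zeta\in N$, and $+\infty$ otherwise. This proves F2. \qed

\subsection{Proof of Theorem \ref{closed}}

For processes define
\[
\mathbf d\big((x,u),(x',u')\big)=|x(a)-x'(a)|+\|u-u'\|_1,\qquad V(x)=\max\Big\{d_C(x(a),x(b)),\ \max_th(t,x(t))\Big\}.
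\]
Let $r>0$ be small. By Gronwall's lemma, every initial state and control within distance $r$ of $(x^*(a),u^*)$ generate a process with $\|x-x^*\|_\infty\le\eps/4$. These processes form a complete metric space $\mathcal P$. On it, $x$ (in the uniform norm), $J$ and $V$ are Lipschitz.

Following Clarke \cite{Cla83}, call the problem \emph{calm} at $(x^*,u^*)$ if $J+\kappa V\ge J(x^*,u^*)$ on $\mathcal P$ for some $\kappa$ and $r$. We show that (a) holds in the calm case and (b) otherwise.

\medskip\noindent{\bf Step 1: the calm case.} Using only admissibility and calmness, we find a multiplier satisfying (T) and
\begin{equation}\label{bounded}
(-\dot p(t),0)\in\MP_{x,u}H(t,x^*(t),u^*(t),\pi(t))-\{0\}\times(k_\phi+1)|\pi(t)|\,\partial^Cd_{U(t)}(u^*(t))\quad\text{a.e.}
\end{equation}
This inclusion implies (EI$^\diamond$).

For $\delta<\eps/2$, mollify $\phi(t,\cdot,\cdot)$ as in Lemma \ref{smooth}, and add the function of $t$ that restores the value $\phi^*(t)$ at $(x^*(t),u^*(t))$. The new data satisfy A1 with $\eps/2$ in place of $\eps$, and they differ from $\phi$ by at most $2k_\phi\delta$. Write $H_\delta$, $J_\delta$ and $\mathcal P_\delta$ for the corresponding objects. The process $(x^*,u^*)$ is still admissible and has the same cost.

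Take an admissible element of $\mathcal P_\delta$, and compare it with the element of $\mathcal P$ having the same initial state and control. Their states and costs differ by $O(\delta)$, so the latter has $V=O(\delta)$. By calmness, $J_\delta\ge J(x^*,u^*)-c_1\delta$ on the closed set of admissible elements of $\mathcal P_\delta$, with $c_1$ independent of $\delta$.

Fix an integer $j\ge1$. Ekeland's theorem gives an element $(x_j,u_j)$ of that set which minimizes
\[
J_\delta+\mathbf d(\cdot,(x_j,u_j))/j
\]
over it and lies within distance $jc_1\delta$ of $(x^*,u^*)$. By the inequalities of Gronwall and Chebyshev, there is $R_j$, independent of $\delta$, such that $|(x_j,u_j)(t)-(x^*,u^*)(t)|\le R_j\delta$ outside a set of measure $2^{-j}$.

Lemma \ref{smooth}, with $R=R_j$, applies for a.e.\ $t$, so the convergence in it also holds in measure. We can therefore choose $\delta=\delta_j\le j^{-2}$ such that, outside a set of measure $2^{1-j}$,
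\begin{equation}\label{grad}
\nabla_{x,u}H_{\delta_j}(t,x_j(t),u_j(t),\pi)\in\MP_{x,u}H(t,x^*(t),u^*(t),\pi)+(|\pi|/j)\B\quad\text{for all }\pi\in\Pi .
\end{equation}

Adjoin the state $\int_a^t|u-u_j|$. For large $j$, $(x_j,u_j)$ then gives a strong local minimum of the perturbed problem. Theorem \ref{classical} yields $(p_j,\mu_j,\gamma_j,\lambda_j)$, normalized by $\|\mu_j\|+\|p_j\|_\infty+\lambda_j=1$, with the following properties:
\begin{itemize}
\item (SC) holds along $x_j$, and (T) holds at its endpoints with an error of at most $1/j$;
\item $-\dot p_j=\nabla_xH_{\delta_j}(t,x_j,u_j,\pi_j)$ a.e.;
\item for a.e.\ $t$, $u_j(t)$ maximizes $H_{\delta_j}(t,x_j(t),\cdot,\pi_j(t))-(\lambda_j/j)|\cdot-u_j(t)|$ over $U(t)$.
\end{itemize}
By exact penalization \cite[Proposition 2.4.3]{Cla83}, the last property implies
\begin{equation}\label{gradu}
\nabla_uH_{\delta_j}(t,x_j,u_j,\pi_j)\in(k_\phi+1)|\pi_j|\,\partial^Cd_{U(t)}(u_j)+(1/j)\B\quad\text{a.e.}
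\end{equation}

The image $\nu_j$ of $\mu_j$ under $t\mapsto(t,\gamma_j(t))$ is carried by $G_{\rho_j}$, where $\rho_j=\|x_j-x^*\|_\infty+1/j\to0$. Apply Lemma \ref{limit}, assuming also that $\lambda_j\to\lambda_0$ and $u_j\to u^*$ a.e. Conditions (NT), (W), (SC) and (T) hold in the limit. For a.e.\ $t$, \eqref{grad} holds for all large $j$. Together with \eqref{gradu} and the upper semicontinuity of $\partial^Cd_{U(t)}$, it shows that every cluster point of $\dot p_j(t)$ satisfies \eqref{bounded} in place of $\dot p(t)$. By convexity, so does $\dot p(t)$.

\medskip\noindent{\bf Step 2: the case without calmness.} There are processes $(x_i',u_i')\to(x^*,u^*)$ in $\mathcal P$ such that
\[
J(x_i',u_i')+i^2V(x_i')<J(x^*,u^*).
\]
Optimality gives $V(x_i')>0$, and continuity of $J$ gives $iV(x_i')\to0$. By Ekeland's theorem, some $(x_i,u_i)$ within distance $iV(x_i')$ of $(x_i',u_i')$ minimizes $V+\mathbf d(\cdot,(x_i,u_i))/i$ over $\mathcal P$. When $i$ exceeds the Lipschitz rank of $J$, we still have $J(x_i,u_i)<J(x^*,u^*)$. Hence $\beta_i=V(x_i)>0$.

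Add a constant scalar state $\beta$, and consider the problem with free endpoints
\[
\text{minimize }\max\{d_C(x(a),x(b)),\beta(a)\}+\mathbf d\big((x,u),(x_i,u_i)\big)/i\quad\text{subject to }h(t,x(t))-\beta\le0 .
\]
For large $i$ this problem is calm at the admissible process $(x_i,\beta_i,u_i)$, because
\[
\max\{d_C(x(a),x(b)),\beta\}+\big(\max_th(t,x(t))-\beta\big)^+\ge V(x).
\]
It satisfies A1--A3 near that process, with rank $k_\phi+1$ in A1. So Step 1 gives a multiplier for it, with cost multiplier $\lambda_i$.

The subgradients in (SC) have the form $(\gamma_i(t),-1)$. Since $\beta_i>0$, we have $\gamma_i(t)\in G_{\rho_i}(t)$ $\mu_i$-a.e., where $\rho_i=\|x_i-x^*\|_\infty+1/i$. The costate of $\beta$ is constant, and by (T) at $b$ it equals $\|\mu_i\|$. The maximum rule, applied in (T), gives
\[
\|\mu_i\|=\lambda_i(1-\alpha_i),\qquad(p_i(a),-q_i(b))\in\lambda_i\big[\alpha_i\partial^Ld_C(x_i(a),x_i(b))+(1/i)\B\big].
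\]
Here $\alpha_i\in[0,1]$, and $\alpha_i=0$ unless $d_C(x_i(a),x_i(b))=\beta_i>0$.

If $\lambda_i=0$, then $\mu_i=0$ and $p_i(a)=0$, so $p_i=0$ by Gronwall's lemma. This contradicts (NT), and we may take $\lambda_i=1$. At a point outside $C$, each limiting subgradient of $d_C$ is a unit normal to $C$ at a nearest point. Hence
\[
\|\mu_i\|+|(p_i(a),q_i(b))|\to1 .
\]
By Gronwall's lemma, $p_i$ and $\dot p_i$ are uniformly bounded. Since $\MP\subset\partial^C$, \eqref{bounded} gives a constant $c_2$ with
\[
(-\dot p_i,0)\in\partial^C_{x,u}\ip{q_i}{f}(t,x_i,u_i)-\{0\}\times\big[c_2\,\partial^Cd_{U(t)}(u_i)+(1/i)\B\big]\quad\text{a.e.}
\]
Moreover, $u_i(t)$ maximizes $\ip{q_i(t)}{f(t,x_i(t),\cdot)}-|\cdot-u_i(t)|/i$ over $U(t)$ for a.e.\ $t$.

Apply Lemma \ref{limit} as in Step 1, assuming also that $u_i\to u^*$ a.e. Clarke's subdifferential and $N^L_C$ have closed graphs. The limit is therefore a multiplier that satisfies (EI) and (T) with $\lambda_0=0$. \qed

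\subsection{Proof of Proposition \ref{suff}}

Let $(x,u)$ be admissible with $\|x-x^*\|_\infty\le\eps$. Put $z=x-x^*$ and
\begin{gather*}
g(t,\pi)=H(t,x(t),u(t),\pi)-H(t,x^*(t),u^*(t),\pi),\\
\Gamma(t,\pi)=\{\xi\in k_\phi|\pi|\B:\ \ip\xi{z(t)}\ge g(t,\pi)\}.
\end{gather*}
This multifunction has measurable graph and satisfies F1. Star-shapedness gives $\Delta(t,sz(t),\pi)\ge sg(t,\pi)$ for $s\in[0,1]$. Also, $\Delta(t,\cdot,\pi)$ is Lipschitz of rank $k_\phi|\pi|$. Hence, by the minimax theorem,
\[
D(t,\pi;w)\ge\sup_{s\ge0}\big[sg(t,\pi)-k_\phi|\pi||w-sz(t)|\big]=\inf_{\xi\in\Gamma(t,\pi)}\ip\xi w .
\]
So $\Gamma$ is an adjoint field. Take a multiplier for it with $\lambda_0=1$. From \eqref{adj} and integration by parts,
\[
\int_a^b[L(t,x,u)-L^*]\,dt\ge\int_a^b\big[\ip q{\dot z}+\ip{\dot p}z\big]dt=\ip{q(b)}{z(b)}-\ip{p(a)}{z(a)}-\int\ip\gamma z\,d\mu .
\]
If $h(t_j,x_j)>0$, convexity gives $\ip{\nabla_xh(t_j,x_j)}{x(t_j)-x_j}<0$. So (SC) implies $\ip\gamma z\le0$ $\mu$-a.e. By (T) and the convexity of $l$ and $C$,
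\[
\ip{p(a)}{z(a)}-\ip{q(b)}{z(b)}\le l(x(a),x(b))-l(e^*).
\]
Combining these inequalities gives $J(x,u)\ge J(x^*,u^*)$. \qed

\section{CONCLUSIONS}

Every adjoint field yields a maximum principle for state constrained problems, and in normal form these principles together are sufficient for star-shaped problems. With regular endpoint data, the joint inclusion of \cite{BdP} and the classical inclusion hold for one multiplier, both with Michel--Penot subdifferentials. With an arbitrary closed endpoint set, the Michel--Penot joint inclusion holds unless there is an abnormal multiplier, and this exception cannot be removed.

\end{document}
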